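# A Short Proof of the Variational Stochastic Complexity Bounds for Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

K. Watanabe and S. Watanabe gave upper and lower bounds on the variational Bayesian stochastic complexity of mixtures of exponential families. We prove these bounds, with the same coefficients and for every sample size, without the saddle point approximation. The upper bound comes from restricting the prior to a box. The lower bound comes from the Gibbs inequality and holds sample by sample. No compactness is assumed. The original argument tacitly uses its condition on the Fisher information uniformly in the parameter. We need only a weak form of this uniformity, and we show that the lower bound is false if it is dropped.

## 1 Introduction

Variational Bayesian (VB) learning replaces the posterior of a latent variable model by a factorized distribution [2]. The minimum of its objective function is called the variational stochastic complexity, or free energy. For mixtures with redundant components, K. Watanabe and S. Watanabe bounded this quantity from both sides, in the gaussian case [11] and for general exponential families [10][12]. Their coefficients of $\log n$ change form at a critical value of the Dirichlet hyperparameter.

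Their proof expands the normalizing constants of the variational posterior by the saddle point method. From this it evaluates the divergence from the prior and the normalizer of the label distribution, and then optimizes the resulting expressions. Later work has sharpened the conclusion under additional assumptions. Wang and Yang [8] obtain matching coefficients from a uniform Laplace approximation and a Hellinger risk bound. Pham, Le and Ho [7] optimize the parameter factors by the Gibbs identity and go on to derive limit laws. Both assume identifiability and a compact parameter set.

In this paper, we give a short proof of the main theorem of [10], in which neither the divergence nor the label normalizer is expanded. Each bound is reduced in one step to an integral against the prior. For the upper bound, this integral is the mass of a box. For the lower bound, it is the product of a Dirichlet integral and $K$ integrals that convexity alone controls.

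One hypothesis needs care. In [10], the determinant of the Fisher information is assumed positive and finite, and the proof treats its logarithm as bounded. We prove the theorem under this uniform reading, and in fact under a weaker condition. Under the merely pointwise reading the upper bound still holds, but we give a counterexample to the lower bound.

Sections 2 and 3 fix the model and the notation. Section 4 describes VB learning. Section 5 states and proves the theorem. Section 6 contains the counterexample and a comparison with earlier arguments.

## 2 Mixture of Exponential Families

Let the component density be
$$c(x|b)=\exp\{b\cdot f(x)+f_0(x)-g(b)\},\qquad b\in B\subset\mathbb R^M,$$
where $1,f_1,\dots,f_M$ are linearly independent and $B$ is convex.¹ The mixture with parameter $\theta=(\mathbf a,\mathbf b)=\{a_k,b_k\}_{k=1}^K$ and hidden label $y\in\{1,\dots,K\}$ is
$$p(x,y|\theta)=a_y\,c(x|b_y),\qquad p(x|\theta)=\sum_{k=1}^K a_k\,c(x|b_k).$$
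We use the conjugate prior $\varphi(\theta)=\varphi(\mathbf a)\prod_k\varphi(b_k)$, whose factors are the probability densities
$$\varphi(\mathbf a)=\frac{\Gamma(K\phi_0)}{\Gamma(\phi_0)^K}\prod_{k=1}^K a_k^{\phi_0-1},\qquad \varphi(b)\propto\exp\{\xi_0(b\cdot\nu_0-g(b))\},\tag{1}$$
with $\phi_0,\xi_0>0$ and $\nu_0\in\mathbb R^M$.

We write $|\cdot|$ for the determinant of a matrix, $\langle\cdot\rangle_r$ for the mean under $r$, and $\mathrm{KL}$ for the Kullback information. On the interior of $B$, the function $g$ is smooth and strictly convex, the Fisher information is $I(b)=\nabla^2g(b)$, and
$$D(b',b):=\mathrm{KL}\big(c(\cdot|b')\,\|\,c(\cdot|b)\big)=g(b)-g(b')-\nabla g(b')\cdot(b-b')\ge0.\tag{2}$$

## 3 Bayesian Learning

Let $X^n=(x_1,\dots,x_n)$ be an independent sample from $p_0$, with joint density $p_0(X^n)$, and put
$$H_n(\theta)=\frac1n\sum_{i=1}^n\log\frac{p_0(x_i)}{p(x_i|\theta)}.$$
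The Bayesian stochastic complexity is $-\log\int\varphi\, e^{-nH_n}d\theta$. Integrals of this type obey the Gibbs inequality: for a function $W$ and a probability density $r$,
$$\mathrm{KL}(r\|\varphi)+\langle W\rangle_r\ \ge\ -\log\int\varphi(\theta)e^{-W(\theta)}d\theta.\tag{3}$$
Indeed, the two sides differ by the Kullback information from $r$ to the density proportional to $\varphi e^{-W}$. Equality holds exactly at that density.

## 4 Variational Bayesian Learning

### 4.1 The Variational Framework

For a distribution $Q$ of the labels $Y^n=(y_1,\dots,y_n)$ and a density $r$ of the parameter, let
$$\overline F[Q,r]=\mathrm{KL}(r\|\varphi)+\Big\langle\log\frac{Q(Y^n)\,p_0(X^n)}{p(X^n,Y^n|\theta)}\Big\rangle_{Q\,r}.\tag{4}$$
The VB stochastic complexity and its average are
$$\overline F(X^n)=\min_{Q,r}\overline F[Q,r],\qquad \overline F(n)=E_{X^n}\big[\overline F(X^n)\big].$$
Every trial pair gives an upper bound. If $r$ does not depend on the data, the average of this bound can be computed exactly.

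**Lemma 1** *Let $\pi(x,y)=p_0(x)\pi(y|x)$ be any joint distribution with marginal $p_0$, and let $U$ be a set of parameters with prior mass $\varphi(U)>0$. Then*
$$\overline F(n)\le-\log\varphi(U)+n\sup_{\theta\in U}\mathrm{KL}\big(\pi\,\|\,p(\cdot,\cdot|\theta)\big).$$

**(Proof)** Take $Q(Y^n)=\prod_i\pi(y_i|x_i)$ and $r=\varphi1_U/\varphi(U)$. The first term of (4) is $-\log\varphi(U)$. The second has expectation $n\langle\mathrm{KL}(\pi\|p(\cdot,\cdot|\theta))\rangle_r$, because each pair $(x_i,y_i)$ has law $\pi$ independently of $\theta$. **(Q.E.D.)**

### 4.2 Variational Posterior for the Mixture

Let $(Q,r)$ minimize (4), and put $n_k=\sum_iQ(y_i=k)$, so that $n_k\ge0$ and $\sum_kn_k=n$. The averaged complete log likelihood has the form
$$\ell(\theta):=\langle\log p(X^n,Y^n|\theta)\rangle_Q=\sum_{k=1}^Kn_k\{\log a_k-g(b_k)\}+(\text{an affine function of }\mathbf b).\tag{5}$$
The equality case of (3) gives $r\propto\varphi e^{\ell}$. Under $r$, therefore, $\mathbf a$ is Dirichlet with parameters $n_k+\phi_0$, and each $b_k$ has a log-concave density and hence a finite mean. The variational estimator is $\overline\theta_{vb}=\langle\theta\rangle_r=\{\overline a_k,\overline b_k\}_{k=1}^K$. It satisfies
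$$\overline a_k=\frac{n_k+\phi_0}{n+K\phi_0},\qquad \overline b_k\in B.\tag{6}$$
We shall need no formula for $\overline b_k$.

## 5 Main Result

The conditions of [10] are as follows.

(i) The true density is a mixture $p_0(x)=\sum_{k=1}^{K_0}a_k^*c(x|b_k^*)$ of $K_0\le K$ components, with positive weights and distinct $b_k^*\in B$.

(ii) The prior is (1), and $\varphi(b)$ is bounded.

(iii) $0<|I(b)|<\infty$ on $B$. For every $\mu\in\nabla g(B)$, the function $\mu\cdot b-g(b)$ is stationary at some interior point of $B$.

Since $\nabla g$ is injective, the second part of (iii) says that $B$ is open.

The first part is used uniformly in [10]. For a component posterior concentrating at $b$, the saddle point method gives its divergence from the prior as
$$\frac M2\log\frac{n_k+\xi_0}{2\pi e}+\log\frac{|I(b)|^{1/2}}{\varphi(b)}+o(1).$$
Equation (25) of [10] absorbs $\log|I(b)|$ into the bounded remainder, and (ii) controls $\varphi(b)$. What that argument requires is thus a lower bound on the second logarithm:
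$$\varphi(b)\le A\,|I(b)|^{1/2}\quad\text{on }B,\text{ for some constant }A.\tag{$*$}$$
This is the only uniformity we use. It follows from (ii) whenever $\inf_B|I(b)|>0$, and it also holds in many families where this infimum is zero (Section 6).

**Theorem 1 (Main Result)** *Put*
$$(\underline\lambda,\overline\lambda)=\begin{cases}\Big((K-1)\phi_0+\frac M2,\ \ (K-K_0)\phi_0+\frac{MK_0+K_0-1}2\Big)&\big(\phi_0\le\frac{M+1}2\big),\\[6pt] \Big(\frac{MK+K-1}2,\ \ \frac{MK+K-1}2\Big)&\big(\phi_0>\frac{M+1}2\big).\end{cases}$$
*Under (i), (ii), (iii) and $(*)$, there are constants $C_1,C_2$ such that, for every $n\ge1$,*
$$\underline\lambda\log n+E_{X^n}\big[nH_n(\overline\theta_{vb})\big]+C_1\ \le\ \overline F(n)\ \le\ \overline\lambda\log n+C_2.\tag{7}$$
*The upper bound does not require $(*)$. The lower bound holds for each sample, before the expectation is taken.*

All constants below are independent of $n$ and of the sample. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants.

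**(Proof of the upper bound)**

Let $L=K_0$ if $\phi_0\le(M+1)/2$, and $L=K$ otherwise. Splitting a true component into identical copies if necessary, write $p_0=\sum_{k\le L}a_k^*c(\cdot|b_k^*)$ with all $L$ weights positive. Put $\pi(x,k)=a_k^*c(x|b_k^*)$ for $k\le L$ and $\pi(x,k)=0$ for $k>L$. With $a_1=1-a_2-\dots-a_K$, let $U_n$ be the box
$$|a_k-a_k^*|\le n^{-1/2}\ \ (2\le k\le L),\qquad \|b_k-b_k^*\|\le n^{-1/2}\ \ (k\le L),\qquad a_k\le n^{-1}\ \ (k>L).$$
For $n$ at least some $n_0$, integrating (1) gives
$$\varphi(U_n)\asymp n^{-(L-1)/2}\,n^{-ML/2}\,n^{-(K-L)\phi_0}=n^{-\overline\lambda}.$$
Uniformly on $U_n$, Taylor's formula gives
$$\mathrm{KL}\big(\pi\|p(\cdot,\cdot|\theta)\big)=\sum_{k\le L}a_k^*\Big\{\log\frac{a_k^*}{a_k}+D(b_k^*,b_k)\Big\}=\sum_{k\le L}(a_k^*-a_k)+O(n^{-1}).$$
The last sum equals $\sum_{k>L}a_k\le K/n$. Lemma 1 now yields the upper bound for $n\ge n_0$. For the finitely many $n<n_0$, apply Lemma 1 with $U_{n_0}$ and enlarge $C_2$. **(Q.E.D.)**

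The lower bound uses one elementary fact about convex functions.

**Lemma 2** *Let $V$ be a convex $C^2$ function on an open convex set $B\subset\mathbb R^M$. If $e^{-V}\le\delta\,|\nabla^2V|^{1/2}$ on $B$, then $\int_Be^{-V}db\le c_M\delta$, where $c_M$ depends only on $M$.*

**(Proof)** By exhausting $B$ from inside, we may assume that $B$ and $V$ are bounded. Adding a constant to $V$, or changing coordinates affinely, multiplies $\delta$ and the integral by the same factor. So we may assume that $\inf V=0$, and that a simplex of largest volume in the closure of the convex set $S=\{V<2\}$ has vertices $0,e_1,\dots,e_M$. It now suffices to bound the integral above, and $\delta$ below, by positive constants depending only on $M$.

Replacing the vertex $e_j$ by $b$ multiplies the volume of the simplex by $|b^{(j)}|$, so $S\subset[-1,1]^M$. Fix $b_0$ with $V(b_0)<1$. For $m\ge1$, convexity shows that $b\mapsto b_0+(b-b_0)/m$ maps $\{V<m\}$ into $S$. Hence $\{V<m\}$ has volume at most $(2m)^M$, and
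$$\int_Be^{-V}db\le\sum_{m=1}^\infty e^{1-m}(2m)^M.$$

The interior of the simplex lies in $S$ and contains a closed ball whose center $w$ and radius $\rho$ depend only on $M$. The function $V(b)-2\|b-w\|^2/\rho^2$ is nonnegative at $w$ and negative on the boundary of the ball. It therefore has an interior maximum $z$, where the eigenvalues of $\nabla^2V$ lie in $[0,4/\rho^2]$. Thus $e^{-2}\le e^{-V(z)}\le\delta(2/\rho)^M$. **(Q.E.D.)**

**(Proof of the lower bound)**

Let $(Q,r)$ be as in Section 4.2, write $\overline\theta=\overline\theta_{vb}$, and put
$$W(\theta)=\sum_{k=1}^Kn_k\Big\{\log\frac{\overline a_k}{a_k}+D(\overline b_k,b_k)\Big\}.$$
By (2) and (5), $\ell(\overline\theta)-\ell(\theta)-W(\theta)$ is linear in $\mathbf b-\overline{\mathbf b}$, so its mean under $r$ is zero. Adding and subtracting $\ell(\overline\theta)$ in (4), and then using (3), we get
$$\begin{aligned}\overline F(X^n)&=nH_n(\overline\theta)+\mathrm{KL}\big(Q\,\|\,p(Y^n|X^n,\overline\theta)\big)+\mathrm{KL}(r\|\varphi)+\langle W\rangle_r\\ &\ge nH_n(\overline\theta)-\log\int\varphi(\theta)e^{-W(\theta)}d\theta.\end{aligned}\tag{8}$$
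The integral is a product of one factor for $\mathbf a$ and one for each $b_k$.

By (6), the factor for $\mathbf a$ is the Dirichlet integral
$$\frac{\Gamma(K\phi_0)}{\Gamma(\phi_0)^K}\,\frac{(n+K\phi_0)^n}{\Gamma(n+K\phi_0)}\prod_{k=1}^K\frac{\Gamma(n_k+\phi_0)}{(n_k+\phi_0)^{n_k}}\ \asymp\ (n+1)^{\frac12-K\phi_0}\prod_{k=1}^K(n_k+1)^{\phi_0-\frac12}.\tag{9}$$
Here we used Stirling's formula in the form $\Gamma(t+\phi)/(t+\phi)^t\asymp e^{-t}(t+1)^{\phi-1/2}$ on $t\ge0$, for fixed $\phi>0$.

The factor for $b_k$ is $\int_Be^{-V}db$, where $e^{-V(b)}=\varphi(b)e^{-n_kD(\overline b_k,b)}$. We have $\nabla^2V=(n_k+\xi_0)I$, and $e^{-V}\le\varphi\le A|I|^{1/2}$ by $(*)$. Lemma 2 gives
$$\int_B\varphi(b)e^{-n_kD(\overline b_k,b)}db\ \le\ c_MA\,(n_k+\xi_0)^{-M/2}\ \asymp\ (n_k+1)^{-M/2}.\tag{10}$$

Substituting (9) and (10) into (8),
$$\overline F(X^n)\ge nH_n(\overline\theta)+\Big(K\phi_0-\frac12\Big)\log(n+1)+\Big(\frac{M+1}2-\phi_0\Big)\log\prod_{k=1}^K(n_k+1)+C_1.$$
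Finally, $n+1\le\prod_k(n_k+1)\le(n+1)^K$. Use the left inequality if $\phi_0\le(M+1)/2$ and the right one otherwise. In both cases,
$$\overline F(X^n)\ge nH_n(\overline\theta_{vb})+\underline\lambda\log(n+1)+C_1.$$
Taking expectations completes the proof of (7). **(Q.E.D.)**

## 6 Discussion and Conclusion

We have derived both bounds from integrals against the prior. It remains to discuss the condition $(*)$ and the origins of the argument.

First, $(*)$ is mild. The prior $\varphi(b)$ is an integrable log-concave function, so it decays exponentially in $\|b\|$. Hence $(*)$ holds whenever $1/|I(b)|$ is bounded by a polynomial in $\|b\|$. This covers the following families on their whole parameter spaces, with any proper conjugate prior:

- gaussians with known covariance, where $|I|$ is constant;
- gaussians with unknown mean and variance $\sigma^2$, where $|I|=2\sigma^6$;
- gamma distributions with shape $s$ and rate $t$, where $|I|\ge1/(2st^2)$;
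- von Mises distributions, where $|I|\asymp(1+\|b\|)^{-3}$.

Second, $(*)$ cannot be omitted. Consider binomial components with $T$ trials, $B=\mathbb R$ and success probability $s=e^b/(1+e^b)$. Then $I(b)=Ts(1-s)$ and $\varphi(b)\propto s^u(1-s)^v$, where $u=\xi_0\nu_0>0$ and $v=\xi_0(T-\nu_0)>0$. Equivalently, $s$ has the prior $\mathrm{Beta}(u,v)$. The condition (ii) and the pointwise form of (iii) always hold, whereas $(*)$ holds exactly when $u,v\ge1/2$.

**Proposition 1** *In this binomial model, let $K=2$, $K_0=1$, $\phi_0=1$ and $u<1/2$. Then no constant $C_1$ makes the lower bound in (7) true for all $n$.*

**(Proof)** Let $n$ be large and $\varepsilon=n^{-1/2}$. Write $p_0=(1-\varepsilon)p_1+\varepsilon1_{\{x=0\}}$, where $p_1$ is a probability distribution, and let $\pi(x,1)$ and $\pi(x,2)$ be these two summands. Let $U$ be the set
$$|a_2-\varepsilon|\le\varepsilon^{3/2},\qquad|b_1-b_1^*|\le\varepsilon,\qquad s_2\le\varepsilon,$$
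where $s_2$ is the success probability of the second component. Then $\varphi(U)\asymp\varepsilon^{5/2+u}$, and
$$\mathrm{KL}\big(\pi\|p(\cdot,\cdot|\theta)\big)=\mathrm{KL}\big((1-\varepsilon,\varepsilon)\|(a_1,a_2)\big)+(1-\varepsilon)\mathrm{KL}\big(p_1\|c(\cdot|b_1)\big)-\varepsilon T\log(1-s_2).$$
Each term is $O(\varepsilon^2)$ on $U$, the first two because $\mathrm{KL}\le\chi^2$. Lemma 1 gives
$$\overline F(n)\le\Big(\frac54+\frac u2\Big)\log n+O(1).$$

On the other hand, let $\hat p$ be the empirical distribution. For every $\theta$,
$$nH_n(\theta)\ge-n\,\mathrm{KL}(\hat p\|p_0)\ge-n\chi^2(\hat p\|p_0),$$
and the last expression has mean $-T$. The lower bound in (7) would thus give $\overline F(n)\ge\frac32\log n-T+C_1$, which is impossible for $u<1/2$. **(Q.E.D.)**

The case $v<1/2$ is symmetric, so in this example $(*)$ is necessary as well as sufficient. Phase transitions of VB learning in Bernoulli mixtures, including the role of the Beta hyperparameter, were studied earlier by Kaji [5].

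Lastly, we compare the proof with earlier work. Lemma 1 is the prior mass argument familiar from Barron [3] and from VB risk bounds [6]. The use of the complete-data Kullback information to bound the VB free energy from above appears in K. Watanabe [9]. The comparison with the likelihood at the posterior mean, and the final optimization over the $n_k$, follow [10]. The proof of Lemma 2 adapts the standard volume estimate for sublevel sets in Monge–Ampère theory [4]. A related sharp inequality, which we do not use, is the inverse logarithmic Sobolev inequality of [1].

The main simplification is (8). It keeps the term $\langle W\rangle_r$, which is the gap in Jensen's inequality, and combines it with $\mathrm{KL}(r\|\varphi)$. This removes the need for digamma estimates, for expansions of posterior moments, and for uniform control of saddle point remainders. If the eigenvalues of $I(b)$ are at least some $\kappa>0$, as in the compact settings of [7][8], even Lemma 2 can be skipped. In that case $D(b',b)\ge\kappa\|b-b'\|^2/2$, and a gaussian integral bounds the left side of (10) by $\min\{1,(2\pi/(\kappa n_k))^{M/2}\sup_B\varphi\}$. We do not address the sharper conclusions that [7][8] obtain under their additional assumptions.

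## Footnote

¹ Convexity is implicit in [10], where the posterior mean is used as a parameter. For nonconvex $B$, our proof remains valid if $(*)$ is imposed on the convex hull of $B$, with $\varphi$ extended by the formula (1). Then $\overline b_k$ lies in the hull, and Lemma 2 is applied there.

## References

[1] S. Artstein-Avidan, B. Klartag, C. Schütt, E. Werner, "Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality," *Journal of Functional Analysis*, 262, 2012. arXiv:1110.5551.

[2] H. Attias, "Inferring parameters and structure of latent variable models by variational Bayes," *Proc. of UAI*, 1999.

[3] A. R. Barron, "Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems," *Bayesian Statistics 6*, Oxford University Press, 1999.

[4] C. E. Gutiérrez, *The Monge–Ampère Equation*, Birkhäuser, 2001.

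[5] D. Kaji, "Phase transition in variational Bayes learning and optimal design of prior distribution," Doctoral thesis, Tokyo Institute of Technology, 2011.

[6] D. Pati, A. Bhattacharya, Y. Yang, "On statistical optimality of variational Bayes," *Proc. of AISTATS*, 2018.

[7] T. M. Pham, D. Le, N. Ho, "Weak limits and phase transitions in variational inference for mixture models," arXiv:2612.16309, 2026.

[8] C. Wang, Y. Yang, "Estimating the number of components in finite mixture models via variational approximation," arXiv:2404.16746, 2024.

[9] K. Watanabe, "An alternative view of variational Bayes and asymptotic approximations of free energy," *Machine Learning*, 86, 2012.

[10] K. Watanabe, S. Watanabe, "Variational Bayesian stochastic complexity of mixture models," *Advances in Neural Information Processing Systems 18*, pp. 1465–1472, 2005.

[11] K. Watanabe, S. Watanabe, "Stochastic complexities of Gaussian mixtures in variational Bayesian approximation," *Journal of Machine Learning Research*, 7, pp. 625–644, 2006.

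[12] K. Watanabe, S. Watanabe, "Stochastic complexities of general mixture models in variational Bayesian learning," *Neural Networks*, 20, 2007.
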